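\documentclass{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\Dir}{\mathcal{D}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\poly}{poly}

\title{Testing Perfection in Symmetric Hedonic Games with Square-Root Dependence on the Coalition Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hedonic game with friends, enemies and neutral players, a coalition structure is perfect if every player is together with all of their friends and none of their enemies. For symmetric games with $n$ players and degree at most $d$, Fichtenberger and Rey test with $O(cd/\epsilon)$ queries and one-sided error whether there is a perfect structure with coalitions of size at most $c$. We show that $\sqrt{c}\cdot\poly(1/\epsilon)$ queries suffice with two-sided error, for all $c$, $d$ and $n$. With one-sided error we use $c\cdot\poly(1/\epsilon)$ queries, and $\sqrt{n}\cdot\poly(1/\epsilon)$ queries if the coalition size is unbounded. The last problem is clusterability of signed graphs, for which our bound removes the logarithmic factors and the dependence on $d$ from the tester of Adriaens and Apers. For small fixed $\epsilon$, the three bounds are optimal up to constant factors already for degree $17$, the second one in the range $c\le n/2$. They extend to arbitrary degrees and symmetric weights, provided that players and incident edges can be sampled in proportion to their weight and weighted degrees can be queried.
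\end{abstract}

\section{Introduction}

A hedonic game asks for a partition of a set of players into coalitions, where each player cares only about the members of their own coalition~\cite{BJ02}. When the game comes from a large network, it is natural to let each player name some friends and some enemies and be indifferent to everybody else~\cite{Ota17}. The best outcome one can hope for is a \emph{perfect} coalition structure, which separates no two friends and unites no two enemies. Often the coalitions also have to respect a size bound~$c$.

Fichtenberger and Rey~\cite{FR} proposed to study such questions by property testing. A tester inspects a few entries of the adjacency lists. It has to tell games that admit a perfect coalition structure from games in which more than $\epsilon dn$ relations must be changed to obtain one, where $n$ is the number of players and $d$ bounds the degree. Their main theorem on existence problems gives a tester with one-sided error. It starts $O(1/\epsilon)$ breadth-first searches, each of which may read an entire coalition, and so it makes $O(cd/\epsilon)$ queries.

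This cost is independent of $n$ for constant $c$ and $d$, but it approaches the size of the input as the coalitions grow. Large coalitions and unbounded degrees are both listed as open questions in~\cite{FR}. In this article we determine how the query complexity depends on $c$. It turns out that a tester needs to see only about $\sqrt c$ members of a coalition.

\subsection{Our Contribution}

All games in this article are symmetric, and the constants hidden in our bounds are absolute.

\begin{theorem}\label{main:two}
For FEN-hedonic games with any degree bound $d$, the existence of a perfect coalition structure with coalition size at most $c$ can be tested with two-sided error and $O(\sqrt{c}\,\epsilon^{-7}\log(2/\epsilon))$ queries.
\end{theorem}

This is proved as Theorem~\ref{thm:two} in Section~\ref{sec:two}. The size bound is not relaxed, and the coalitions are not assumed to be well connected. The same method improves the known bounds for one-sided error.

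\begin{theorem}\label{main:one}
The same property can be tested with one-sided error and $O(c/\epsilon^5)$ queries. If $c\ge(1-\epsilon/2)n$, and in particular for unbounded coalition size, it can be tested with one-sided error and $O(\sqrt n/\epsilon^{6})$ queries.
\end{theorem}

The two parts are Theorems~\ref{thm:one} and~\ref{thm:unbounded} in Section~\ref{sec:one}. Our dependence on $\epsilon$ is worse than that of~\cite{FR}, and we do not claim that it is optimal. For small fixed $\epsilon$, the following result from Section~\ref{sec:lower} matches the upper bounds.

\begin{theorem}\label{main:lower}
Let $d=17$, $\epsilon\le 1/600$ and $34\le c\le n$. Every tester for this property makes $\Omega(\sqrt c)$ queries. If $c\le(1-K\epsilon)n$ for a suitable absolute constant $K$, every tester with one-sided error makes $\Omega(c)$ queries.
\end{theorem}

In particular, the two-sided error in Theorem~\ref{main:two} cannot be avoided. Our upper bounds also hold, up to factors polynomial in $1/\epsilon$, for arbitrary degrees and weights, i.e., for all symmetric additively separable games (Theorems~\ref{thm:one}, \ref{thm:unbounded} and~\ref{thm:weighted}). There we assume weight-proportional sampling and access to weighted degrees, as in Definition~\ref{def:access}.

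The tester of Theorem~\ref{main:two} runs a few random walks of length about $\sqrt c$ along friend edges. It checks that walks from two enemies do not meet. It also takes a set $U$ of visited players and estimates how often a new walk from $U$ fails to return to $U$. By reversibility, this reveals the expected number of players whose own walk would hit $U$, which is at most $c$ if a perfect structure exists. If both checks tend to pass, then the hitting probabilities vary slowly along friend edges and sharply across enemy edges. We round them to an almost perfect coalition structure. No walk has to mix at any point, which is why no factor $\log c$ appears.

\subsection{Related Work}

We are not aware of an earlier improvement on~\cite{FR} for a general size bound $c$. Without a size bound, the property is clusterability of signed graphs in the sense of Davis~\cite{Dav67}. Adriaens and Apers~\cite{AA21} test it with one-sided error and $\sqrt n\cdot\poly(d,\log n,1/\epsilon)$ queries. They search for a negative edge between the vertices reached by short walks on positive edges, building on the bipartiteness tester of Goldreich and Ron~\cite{GR99}. Our check on enemies looks for the same kind of witness. Chen, Apers and Hsieh~\cite{CAH23} prove a lower bound of $\Omega(\sqrt n)$, and Theorem~\ref{main:one} closes the remaining gap. The first part of Theorem~\ref{main:lower} is essentially their bound applied to disjoint copies of one instance. We include a short proof, which uses the birthday argument of~\cite{GR02} on random $2$-lifts (see also~\cite{Mel26}).

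For bipartiteness, Fei and Rubinfeld~\cite{FeiR26} reach $O(\sqrt n\log n)$ queries for fixed $\epsilon$ by constructing vectors from random walks and rounding them. Our treatment of enemies follows this pattern, with different vectors and with the rounding scheme of Datar et al.~\cite{DIIM04}. Removing sparse cuts one after another goes back to~\cite{GR99}. Yoshida~\cite{Yos26} combines it with geometrically stopped walks to obtain tolerant testers for unique games.

Ben-Hamou, Oliveira and Peres~\cite{BOP} estimate the size of a graph from intersections of random walks, in time that depends on the relaxation time. Melissaris~\cite{Mel26}, following Dinur and Goldreich, uses collisions to test whether all components are expanders. We must accept components of any shape, so mixing is not available to us. We use instead standard facts on capacities~\cite{LP16} and the classical device of viewing a path from one of its points as two independent walks~\cite{Law91}. We prove the versions that we need.

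\section{Preliminaries}

\subsection{Hedonic Games}

A \emph{FEN-hedonic game} is given by a simple undirected graph $G=(N,F\cup E)$ on $n$ players, with disjoint sets $F$ of friend edges and $E$ of enemy edges. A player's utility for a coalition is a sum of positive values for the friends and negative values for the enemies in it. A \emph{coalition structure} is a partition of $N$. It is \emph{perfect} if no player prefers any coalition to their own. For an integer $1\le c\le n$, let $\Prop_c$ be the set of games that admit a perfect structure with coalitions of size at most $c$. A \emph{friend component} is a connected component of $(N,F)$.

\begin{observation}[\cite{FR}]\label{obs:char}
A game is in $\Prop_c$ if and only if every friend component has at most $c$ players and contains no enemy edge.\footnote{One formulation in~\cite{FR} lets players compare only coalitions of size at most $c$. This makes no difference for $c>d$, and the tester of~\cite{FR} uses the present characterisation for every $c$.}
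\end{observation}

Indeed, a coalition is best possible for a player exactly if it contains all of their friends and none of their enemies. It follows that $\Prop_c$ is closed under deleting edges, so insertions never help to reach it.

\subsection{Graph Property Testing}

In the \emph{bounded-degree model}, a query $(v,i)$ with $1\le i\le d$ returns the $i$-th neighbour of $v$ and the type of the edge, or $\mathrm{null}$ if there is no such neighbour. We use a notation that covers weighted games as well. Each edge $e$ has a weight $\omega(e)>0$, each player has a positive \emph{mass} $\mu(v)\ge\sum_{e\ni v}\omega(e)$, and $M=\mu(N)$. In the bounded-degree model, $\omega\equiv1$, $\mu\equiv d$ and $M=dn$. Note that $\omega(F\cup E)\le M/2$. To \emph{isolate} a set $X$ of players means to delete all edges incident to it, which have weight at most $\mu(X)$.

\begin{definition}[testers]
Let $0<\epsilon\le1$. A game is \emph{$\epsilon$-close} to $\Prop_c$ if deleting edges of total weight at most $\epsilon M$ puts it into $\Prop_c$, and \emph{$\epsilon$-far} otherwise. A \emph{tester} accepts each game in $\Prop_c$ and rejects each $\epsilon$-far game with probability at least $2/3$. It has \emph{one-sided error} if it never rejects a game in $\Prop_c$.
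\end{definition}

\begin{definition}[sampling access]\label{def:access}
A \emph{sample} returns player $v$ with probability $\mu(v)/M$. An \emph{edge query} at $v$ returns each edge $e\ni v$, with its type, with probability $\omega(e)/\mu(v)$, and $\mathrm{null}$ with the remaining probability. A \emph{mass query} at $v$ returns $\mu(v)$.
\end{definition}

In the bounded-degree model this is no additional assumption: samples and masses are free, and an edge query is a single query $(v,i)$ with uniformly random $i$.

We will bound the \emph{expected} number of queries on every input by some $q$. Halting and accepting after $20q$ queries turns this into a worst-case bound. It causes no false rejection and lowers the rejection probability by at most $1/20$, which all our proofs can afford.

\section{The Model of Random Walks for FEN-Hedonic Games}

Fix $0<\alpha\le1/2$ and let $\beta=1-\alpha$. A \emph{move} from $v$ makes an edge query at $v$. It goes to $u$ if the answer is a friend edge $uv$, and stays at $v$ otherwise. The transition matrix $P$ of a move satisfies $\mu(u)P(u,v)=\mu(v)P(v,u)$. A \emph{walk} stops with probability $\alpha$ before each move. Thus a walk from $x_0$ equals $(x_0,\dots,x_t)$ with probability $\alpha\beta^t\prod_{i=1}^tP(x_{i-1},x_i)$, and it has $1/\alpha$ positions in expectation. Its \emph{trace} $\{x_0,\dots,x_t\}$ lies in one friend component.

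\begin{definition}[capacity]
For $U\subseteq N$, let $h_U(w)$ be the probability that the trace of a walk from $w$ meets $U$. A walk from $x\in U$ \emph{escapes} from $U$ if $x_1,\dots,x_t\notin U$, which includes the case $t=0$. Let $\esc_U(x)$ be the probability of this event, and let $\capa(U)=\sum_{x\in U}\mu(x)\esc_U(x)$.
\end{definition}

For $U=\{x\}$ we write $h_x$, $\esc(x)$ and $\capa(x)$. For $f,g\colon N\to\mathbb R$, let
\[
\Dir(f,g)=\sum_{uv\in F}\omega(uv)\,(f(u)-f(v))(g(u)-g(v))=\sum_{v\in N}\mu(v)f(v)\,(g-Pg)(v).
\]

\begin{lemma}\label{lem:cap}
Let $U\subseteq N$ be non-empty.
\begin{enumerate}[label=(\alph*)]
\item For every $w\in N$,
\[
\sum_{x\in U}\mu(x)\Pr[\text{a walk from $x$ escapes from $U$ and ends at $w$}]=\alpha\mu(w)h_U(w).
\]
Consequently, $\capa(U)=\alpha\sum_w\mu(w)h_U(w)$.
\item For $0<\eta\le1$, the function $g=\max\{0,h_U-1+\eta\}/\eta$ satisfies $\Dir(g,g)\le2\capa(U)/\eta$.
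\item For all players $x,w$, we have $h_w(x)\capa(x)=h_x(w)\capa(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The value $h_U(w)$ is the sum of $\beta^t\prod_iP(y_{i-1},y_i)$ over all sequences $w=y_0,\dots,y_t$ with $y_t\in U$ and $y_0,\dots,y_{t-1}\notin U$. Multiply by $\alpha\mu(w)$ and reverse each sequence.

(b) Write $h=h_U$. By conditioning on the first move, the function $h-\beta Ph=\alpha h+\beta(h-Ph)$ equals $\esc_U$ on $U$ and $0$ elsewhere. Since $g=1$ on $U$, summing it against $\mu g$ gives
\[
\alpha\sum_v\mu(v)g(v)h(v)+\beta\,\Dir(g,h)=\capa(U).
\]
Hence $\Dir(g,h)\le2\capa(U)$. As $g$ is a non-decreasing $(1/\eta)$-Lipschitz function of $h$, we have $\Dir(g,g)\le\Dir(g,h)/\eta$.

(c) A walk from $w$ visits $w$ a geometric number of times with mean $1/\esc(w)$. Therefore $\sum_t\beta^tP^t(x,w)=h_w(x)/\esc(w)$. Reversibility gives $\mu(x)h_w(x)/\esc(w)=\mu(w)h_x(w)/\esc(x)$, which is the claim.
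\end{proof}

Throughout, $T$ denotes the trace of a walk from a sampled player. Further, $T_x$ denotes the union of the traces of two independent walks from $x$, and $L_x$ is the total number of their visits to $x$, where the common start counts once.

\begin{lemma}\label{lem:split}
Fix a player $x$, and let $L$ be the number of visits to $x$ of the walk that defines $T$.
\begin{enumerate}[label=(\alph*)]
\item For every function $\Phi\ge0$, we have $\Ex[L\,\Phi(T,L)]=\frac{\mu(x)}{\alpha M}\,\Ex[\Phi(T_x,L_x)]$.
\item If $\mathcal X$ is a family of sets with $\Pr[T_x\in\mathcal X]\ge1/2$, then $\Pr[x\in T,\ T\in\mathcal X]\ge\frac{\capa(x)}{32\alpha M}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The left-hand side is a sum over walks $(x_0,\dots,x_t)$ together with an index $j$ such that $x_j=x$. These correspond bijectively to pairs of walks $(x_j,\dots,x_0)$ and $(x_j,\dots,x_t)$ from $x$. By reversibility,
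\[
\frac{\mu(x_0)}M\,\alpha\beta^t\prod_{i=1}^tP(x_{i-1},x_i)
=\frac{\mu(x)}{\alpha M}\cdot\alpha\beta^j\prod_{i=1}^jP(x_i,x_{i-1})\cdot\alpha\beta^{t-j}\prod_{i=j+1}^tP(x_{i-1},x_i).
\]

(b) Let $\ell=8/\esc(x)$. Since $\Ex[L_x]\le2/\esc(x)$, Markov's inequality gives $\Pr[T_x\in\mathcal X,\ L_x\le\ell]\ge1/4$. Applying (a) to the indicator of this event yields $\ell\cdot\Pr[x\in T,\ T\in\mathcal X]\ge\mu(x)/(4\alpha M)$.
\end{proof}

\section{Property Testing Results in the FEN-Model}

From now on, let
\[
\gamma=\epsilon/12,\qquad\delta=\gamma^4,\qquad s=\lceil24/\gamma\rceil .
\]
Each of our testers chooses its own $\alpha$ and performs $s$ independent rounds. If one round rejects with probability at least $\gamma/8$, then some round rejects with probability at least $1-\exp(-3)>19/20$.

Every round contains the following \emph{meeting test}. Sample a player and make an edge query there. If the answer is an enemy edge, run a walk from each of its endpoints, and reject if the two traces intersect. By Observation~\ref{obs:char}, this never rejects a game in $\Prop_c$.

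Call an enemy edge \emph{exposed} if the two traces intersect with probability more than $1/16$, and \emph{hidden} otherwise. An edge $e$ is selected with probability $2\omega(e)/M$. So if the exposed edges have weight more than $\gamma M$, the meeting test rejects with probability at least $\gamma/8$. A hidden edge $xv$ satisfies $\Ex[h_{T_x}(v)]\le1/8$ by the union bound, and hence
\begin{equation}\label{eq:hidden}
h_x(v)\le1/2\qquad\text{and}\qquad\Pr[h_{T_x}(v)>1/2]\le1/4 .
\end{equation}

\subsection{Repairing a Game from a Cover}

We first isolate conditions under which a game is close to $\Prop_c$. They serve all of our testers. For Theorem~\ref{main:two}, the rank function below is constant and may be ignored.

\begin{definition}[cover]\label{def:cover}
A \emph{cover} consists of a set $N_0\subseteq N$, a \emph{rank} function $r\colon N\to\mathbb R$ and coefficients $\lambda(U)\ge0$ for the non-empty sets $U\subseteq N$. Whenever $\lambda(U)>0$, all players in $U$ must have the same rank, denoted $r(U)$. We require the following.
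\begin{enumerate}[label=(\roman*)]
\item\label{c:mass} $\mu(N\setminus N_0)\le\gamma M$.
\item\label{c:cap} $\sum_U\lambda(U)\capa(U)\le2\delta M$.
\item\label{c:cover} Every $x\in N_0$ satisfies $\sum_{U\ni x}\lambda(U)\ge1$. For each hidden edge $xv$, this remains true when the sum is restricted to sets with $h_U(v)\le1/2$.
\item\label{c:size} If $\lambda(U)>0$, at most $(1+3\gamma)c$ players $w$ satisfy both $r(w)\ge r(U)$ and $h_U(w)>1-\gamma$.
\end{enumerate}
\end{definition}

The next lemma is the sweep argument from the proof of Cheeger's inequality (see~\cite{HLW06}), applied to a hitting probability.

\begin{lemma}\label{lem:sweep}
Let $A,U\subseteq N$ with $U\neq\emptyset$ and $\capa(U)\le\gamma^3\mu(U\cap A)$. Then there is a non-empty set $S\subseteq\{w\in A\mid h_U(w)>1-\gamma\}$ such that the friend edges between $S$ and $A\setminus S$ have weight at most $2\gamma\mu(S)$.
\end{lemma}
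\begin{proof}
Since $\capa(U)>0$, the set $U\cap A$ is non-empty. Take $g$ from Lemma~\ref{lem:cap}(b) with $\eta=\gamma$. For $0\le t<1$, let $S_t=\{w\in A\mid g(w)^2>t\}$, and let $\partial_t$ be the weight of the friend edges between $S_t$ and $A\setminus S_t$. Each $S_t$ contains $U\cap A$, and $h_U>1-\gamma$ on $S_t$. Put
\[
Y=\int_0^1\mu(S_t)\,dt=\sum_{w\in A}\mu(w)g(w)^2\ge\mu(U\cap A).
\]
By the Cauchy--Schwarz inequality and $(g(u)+g(v))^2\le2g(u)^2+2g(v)^2$,
\[
\int_0^1\partial_t\,dt=\sum_{uv\in F,\ u,v\in A}\omega(uv)\,|g(u)^2-g(v)^2|\le\sqrt{2Y\Dir(g,g)} .
\]
So for some $t$ we have $\partial_t/\mu(S_t)\le\sqrt{2\Dir(g,g)/Y}\le\sqrt{4\capa(U)/(\gamma\mu(U\cap A))}\le2\gamma$.
\end{proof}

\begin{lemma}\label{lem:repair}
If $G$ has a cover and its exposed edges have weight at most $\gamma M$, then $G$ is $\epsilon$-close to $\Prop_c$.
\end{lemma}
\begin{proof}
We delete edges in two steps. Masses, hitting probabilities and capacities always refer to the original game.

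\emph{Step 1: making the friend components small.} Isolate $N\setminus N_0$, at cost at most $\gamma M$, and set $A=N_0$. While $A\neq\emptyset$, let $\rho$ be the least rank in $A$ and proceed as follows.
\begin{enumerate}[label=(\alph*)]
\item Suppose that some $U$ of rank $\rho$ with $\lambda(U)>0$ satisfies $\capa(U)\le\gamma^3\mu(U\cap A)$. Take $S$ from Lemma~\ref{lem:sweep}, delete the friend edges between $S$ and $A\setminus S$, and remove $S$ from $A$. By Condition~\ref{c:size} and the choice of $\rho$, we have $|S|\le(1+3\gamma)c$. If $|S|>c$, isolate the $|S|-c$ players of least mass in $S$. Their mass is at most $3\gamma\mu(S)$, so the cost of this iteration is at most $5\gamma\mu(S)$.
\item Otherwise, isolate the set $A'$ of all players of rank $\rho$ in $A$, and remove it from $A$. By Condition~\ref{c:cover},
\[
\mu(A')\le\sum_{U:\,r(U)=\rho}\lambda(U)\mu(U\cap A)\le\gamma^{-3}\sum_{U:\,r(U)=\rho}\lambda(U)\capa(U).
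\]
\end{enumerate}
The sets $S$ are disjoint, so case (a) costs at most $5\gamma M$ in total. Case (b) occurs at most once per rank, so by Condition~\ref{c:cap} it costs at most $2\gamma M$ in total. We have deleted weight at most $8\gamma M$, and every friend component now has at most $c$ players.

\emph{Step 2: separating the enemies.} Let $\zeta_U$ be independent standard Gaussians, and place player $v$ at the point $\xi(v)=\sum_U\sqrt{\lambda(U)}\,\zeta_Uh_U(v)$. Then $\xi(u)-\xi(v)$ is a centred Gaussian with variance
\[
\sigma_{uv}^2=\sum_U\lambda(U)\,(h_U(u)-h_U(v))^2 .
\]
Divide the real line into intervals of length $\gamma$, with a uniformly random shift. Delete all friend edges between different intervals and all enemy edges within an interval.

Lemma~\ref{lem:cap}(b) with $\eta=1$ and Condition~\ref{c:cap} give $\sum_{uv\in F}\omega(uv)\sigma_{uv}^2\le4\delta M$. A friend edge $uv$ is deleted with probability at most $\Ex|\xi(u)-\xi(v)|/\gamma\le\sigma_{uv}/\gamma$. By Cauchy--Schwarz, the expected weight of the deleted friend edges is at most $\gamma^{-1}\sqrt{(M/2)\cdot4\delta M}=\sqrt2\gamma M$.

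Enemy edges with an endpoint outside $N_0$ were deleted in Step~1, and the exposed edges cost at most $\gamma M$. Every other enemy edge $xv$ has $\sigma_{xv}\ge1/2$ by Condition~\ref{c:cover}. It is deleted with probability at most $\Pr[|\xi(x)-\xi(v)|\le\gamma]\le2\gamma/(\sigma_{xv}\sqrt{2\pi})\le2\gamma$. So these edges cost at most $\gamma M$ in expectation.

Hence for some outcome, both steps together delete weight at most $(10+\sqrt2)\gamma M\le\epsilon M$. Each remaining friend component lies within one interval and therefore contains no enemy edge. Observation~\ref{obs:char} completes the proof.
\end{proof}

It remains to find covers. Players whose walks almost surely return are covered by singletons, and all other players by traces. Given a rank function, let $X^\rho$ denote the set of players of rank $\rho$ in $X$.

\begin{lemma}\label{lem:traces}
Fix a rank function $r$. Suppose that some sets of players of equal rank are declared \emph{small}, such that subsets of small sets are small and each non-empty small set $U$ obeys the bound in Condition~\ref{c:size}. Let $N_0$ satisfy Condition~\ref{c:mass}, and let $\nu_\rho>0$ be a number for each rank $\rho$. Assume that every $x\in N_0$ satisfies $\mu(x)\ge\nu_{r(x)}$ and $\Pr[T_x^{r(x)}\text{ is small}]\ge3/4$, and that
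\begin{equation}\label{eq:budget}
\alpha\sum_\rho\frac{\Ex\big[\capa(T^\rho)\cdot\mathbf 1[T^\rho\text{ is small}]\big]}{\nu_\rho}\le\frac{\delta^2}{32}.
\end{equation}
Then $G$ has a cover.
\end{lemma}
\begin{proof}
Let $\kappa_\rho=32\alpha M/(\delta\nu_\rho)$. We define $\lambda$ as a sum of two contributions. Each singleton $\{x\}$ with $x\in N_0$ and $\esc(x)\le\delta$ receives $1$. Each non-empty small set $U$ of rank $\rho$ receives $\kappa_\rho\Pr[T^\rho=U]$.

Each contribution adds at most $\delta M$ to the sum in Condition~\ref{c:cap}, the second one by~\eqref{eq:budget}. Every $x\in N_0$ lies in a small set, so $\{x\}$ is small, and Condition~\ref{c:size} holds.

For Condition~\ref{c:cover}, let $x\in N_0$ have rank $\rho$. If $\esc(x)\le\delta$, the set $\{x\}$ suffices by~\eqref{eq:hidden}. Otherwise $\capa(x)\ge\delta\nu_\rho$. Given a hidden edge $xv$, let $\mathcal X$ consist of all sets $X$ such that $X^\rho$ is small and $h_X(v)\le1/2$. By~\eqref{eq:hidden}, $\Pr[T_x\in\mathcal X]\ge1/2$. Lemma~\ref{lem:split}(b) then gives $\Pr[x\in T,\ T\in\mathcal X]\ge1/\kappa_\rho$. On this event, $T^\rho$ is small, contains $x$ and satisfies $h_{T^\rho}(v)\le h_T(v)\le1/2$. So the restricted sum is at least $1$. The same argument without the requirement on $v$ bounds the unrestricted sum.
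\end{proof}

\subsection{Testing with Two-Sided Error}\label{sec:two}

In this subsection we work in the bounded-degree model. Define the \emph{reach} of $U$ as $m(U)=\sum_wh_U(w)$. If $U$ lies in a friend component $C$, then $m(U)\le|C|$. By Lemma~\ref{lem:cap}(a),
\begin{equation}\label{eq:reach}
\sum_{y\in U}\esc_U(y)=\capa(U)/d=\alpha\,m(U).
\end{equation}
Algorithm~\ref{alg} uses this identity to compare the reach of $T_x$ with $c$.

\begin{algorithm}
\caption{}\label{alg}
\begin{algorithmic}[1]
\Function{PerfectionTester}{$G$, $c$, $\epsilon$}
\State $\alpha\gets\delta/(8\sqrt c)$, \ $B\gets18\gamma^{-2}\ln(20s)$
\For{$s$ rounds}
  \State run the meeting test
  \State sample a player $x$ and generate $U\gets T_x$
  \State $R\gets\lceil B|U|/(\alpha c)\rceil$, \ $\tau\gets R\alpha c/|U|$, \ $Z\gets0$
  \For{$R$ trials}
    \State run a walk from a uniform $y\in U$, and abandon it once a move ends in $U$
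    \If{the walk escapes from $U$} $Z\gets Z+1$ \EndIf
    \If{$Z>(1+\gamma/2)\tau$} \Return reject \EndIf
  \EndFor
\EndFor
\State \Return accept
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
In the bounded-degree model, Algorithm~\ref{alg} yields a tester for $\Prop_c$ with query complexity $O(\sqrt c\,\epsilon^{-7}\log(2/\epsilon))$.
\end{theorem}
\begin{proof}
Fix $U$ and imagine that all $R$ trials are carried out, which does not change the decision. Then $Z$ is a sum of independent variables in $[0,1]$, and $\Ex[Z]=\tau m(U)/c$ by~\eqref{eq:reach}. Since $\tau\ge B$ and $(1+\gamma/2)/(1+\gamma)\le1-\gamma/3$, the Chernoff bounds give
\begin{equation}\label{eq:chernoff}
\begin{aligned}
m(U)\le c&\implies\Pr[Z>(1+\gamma/2)\tau]\le\exp(-\gamma^2B/12)\le1/(20s),\\
m(U)>(1+\gamma)c&\implies\Pr[Z\le(1+\gamma/2)\tau]\le\exp(-\gamma^2B/18)=1/(20s).
\end{aligned}
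\end{equation}

If $G\in\Prop_c$, then $m(U)\le c$ in every round, and the algorithm rejects with probability at most $1/20$.

Now let $G$ be $\epsilon$-far from $\Prop_c$, and assume for a contradiction that a round rejects with probability less than $\gamma/8$. Then the exposed edges have weight at most $\gamma M$. Call $U$ small if $m(U)\le(1+\gamma)c$, and let $N_0$ consist of the players $x$ for which $T_x$ is small with probability at least $3/4$. By~\eqref{eq:chernoff}, a round that samples $x\notin N_0$ rejects with probability at least $1/8$. Hence $\mu(N\setminus N_0)\le\gamma M$.

We apply Lemma~\ref{lem:traces} with a constant rank function and $\nu=d$. Subsets of small sets are small, because $h_U$ is monotone in $U$. For small $U$, at most $m(U)/(1-\gamma)\le(1+3\gamma)c$ players have $h_U>1-\gamma$. Moreover $\capa(U)\le2\alpha dc$ by~\eqref{eq:reach}, so the left-hand side of~\eqref{eq:budget} is at most $2\alpha^2c=\delta^2/32$. Thus $G$ has a cover, which contradicts Lemma~\ref{lem:repair}. Therefore $G$ is rejected with probability at least $19/20$.

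It remains to count the queries. A round has at most $\min\{R,2\tau+1\}$ escapes. This is $O(B)$, since $\tau\le B+1$ if $\alpha c\le|U|$, and $R\le B+1$ otherwise. Apart from the trials, a round runs at most four walks. So during the whole execution, the coin that stops a walk with probability $\alpha$ shows ``stop'' only $O(sB)$ times. The expected number of its tosses, and hence of moves, is $O(sB/\alpha)=O(\sqrt c\,\epsilon^{-7}\log(2/\epsilon))$.
\end{proof}

\subsection{Testing with One-Sided Error}\label{sec:one}

The next two results hold for arbitrary weights and masses, given the access of Definition~\ref{def:access}. In particular, they imply Theorem~\ref{main:one}.

\begin{theorem}\label{thm:one}
There is a tester for $\Prop_c$ with one-sided error and query complexity $O(c/\epsilon^5)$.
\end{theorem}
\begin{proof}
Let $\alpha=\delta/(16c)$. In each round, run the meeting test, sample a player $x$, and reject if $|T_x|>c$. This never rejects a game in $\Prop_c$, and it makes $O(s/\alpha)=O(c/\epsilon^5)$ queries in expectation.

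Assume that a round rejects with probability less than $\gamma/8$. By Lemma~\ref{lem:repair}, it suffices to find a cover. The set $N_0$ of players with $\Pr[|T_x|\le c]\ge3/4$ satisfies Condition~\ref{c:mass}. Let $r(x)=\capa(x)$ for all $x\in N$. Let $\lambda(\{x\})=1$ for $x\in N_0$, and let $\lambda$ vanish elsewhere. Condition~\ref{c:cover} follows from~\eqref{eq:hidden}. Condition~\ref{c:cap} holds because, by Lemma~\ref{lem:split}(b),
\[
\sum_{x\in N_0}\capa(x)\le32\alpha M\sum_{x\in N}\Pr[x\in T,\ |T|\le c]\le32\alpha Mc=2\delta M .
\]
For Condition~\ref{c:size}, fix $x\in N_0$ and let $S=\{w\mid\capa(w)\ge\capa(x),\ h_x(w)>1-\gamma\}$. By Lemma~\ref{lem:cap}(c), each $w\in S$ lies in $T_x$ with probability at least $h_w(x)\ge h_x(w)>1-\gamma$. By Markov's inequality, $|T_x\cap S|\ge(1-2\gamma)|S|$ with probability at least $1/2$. This event intersects the event $|T_x|\le c$, so $|S|\le c/(1-2\gamma)\le(1+3\gamma)c$.
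\end{proof}

For unbounded coalition size, the meeting test alone is enough.

\begin{theorem}\label{thm:unbounded}
If $c\ge(1-\epsilon/2)n$, there is a tester for $\Prop_c$ with one-sided error and query complexity $O(\sqrt n/\epsilon^6)$.
\end{theorem}
\begin{proof}
First let $c=n$. Run the meeting test $s$ times with $\alpha=\delta\sqrt{\gamma/(32n)}$, which takes $O(s/\alpha)=O(\sqrt n/\epsilon^6)$ queries in expectation. Apply Lemma~\ref{lem:traces} with a constant rank function, with all sets small, $\nu=\gamma M/n$ and $N_0=\{x\mid\mu(x)\ge\nu\}$. Every set has capacity at most $\alpha M$ by Lemma~\ref{lem:cap}(a), so the left-hand side of~\eqref{eq:budget} is at most $\alpha^2n/\gamma=\delta^2/32$. Thus every game has a cover. By Lemma~\ref{lem:repair}, the exposed edges of an $\epsilon$-far game have weight more than $\gamma M$, so each round rejects it with probability at least $\gamma/8$.

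For $c\ge(1-\epsilon/2)n$, a game in $\Prop_n$ can be put into $\Prop_c$ by isolating the $n-c$ players of least mass, at cost at most $\epsilon M/2$. Since $\Prop_c\subseteq\Prop_n$, we may use the tester for $\Prop_n$ with parameter $\epsilon/2$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

We return to the bounded-degree model with $d=17$.

\begin{proof}[Proof of Theorem~\ref{main:lower}]
\emph{Two-sided error.} Let $k=\lfloor c/34\rfloor$. The \emph{base graph} has $17$ layers of $k$ vertices each, with an independent uniform perfect matching between any two layers. It is $16$-regular and has $136k$ edges. Given a bit $b(uv)$ for each base edge, define a game $H$ as follows. Each base vertex $v$ yields two players $(v,0)$ and $(v,1)$, who are enemies. Each base edge $uv$ makes $(u,z)$ and $(v,z\oplus b(uv))$ friends, for $z\in\{0,1\}$. Adjacency lists are ordered by layer. The input $G$ consists of $\lfloor n/(34k)\rfloor$ identical copies of $H$ and of isolated players. The copies contain at least $n/2$ players.

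In the first distribution, $b(uv)=\chi(u)\oplus\chi(v)$ for a uniformly random assignment $\chi$ of bits to the base vertices. Splitting each copy according to $z\oplus\chi(v)$ shows that $G\in\Prop_c$.

In the second distribution, the bits $b(uv)$ are uniform and independent. Say that an assignment $\chi$ \emph{violates} $uv$ if $b(uv)\ne\chi(u)\oplus\chi(v)$. By Hoeffding's inequality and the union bound, every $\chi$ violates more than $34k$ edges, except with probability $2^{17k}\exp(-17k)<1/100$. Suppose that this is the case. Consider a coalition structure of $H$ that separates $f$ pairs of friends and unites $g$ pairs of enemies. Order the coalitions, and choose $\chi(v)$ such that the coalition of $(v,\chi(v))$ is not later than that of $(v,1\oplus\chi(v))$. If the two players of $u$ are separated and neither friend edge of $uv$ is cut, then $\chi$ does not violate $uv$. Hence $f+16g>34k$, and so $f+g>34k/16$. Thus $G$ requires more than $n/32>\epsilon dn$ deletions.

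A query to $G$ can be answered with at most one base query, which returns the neighbour of a given vertex in a given layer and the bit of that edge. Consider a deterministic algorithm that makes $q\le\sqrt k/4$ base queries and never asks for a known edge. A \emph{collision} occurs if a returned vertex has appeared before. In a transcript without collision, the revealed edges form a forest. In both distributions, and for any matchings, the bits on a forest are uniform and independent. So each such transcript has the same probability in both. In the second distribution, every answer is uniform among at least $k-q$ vertices, so a collision has probability at most $2q^2/(k-q)\le1/6$. The two acceptance probabilities therefore differ by at most $1/6$. By averaging, this also holds for randomised algorithms. A tester needs a difference of at least $1/3-1/100$, so it makes more than $\sqrt k/4$ queries.

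\emph{One-sided error.} We use the existence of expanders (see~\cite{HLW06}): there is a constant $\eta>0$ such that for every $n$, some $n$-vertex graph of degree at most $17$ has at least $\eta|S|$ edges leaving each set $S$ of size at most $n/2$. Let these be the friend edges of $G$, let $E=\emptyset$, and set $K=35/\eta$. Consider a partition into coalitions of size at most $c\le(1-K\epsilon)n$. If all coalitions have size at most $n/2$, it cuts at least $\eta n/2$ edges. Otherwise, at least $\eta K\epsilon n$ edges leave the complement of the largest coalition. Since $K\epsilon<1$, both numbers exceed $17\epsilon n$, so $G$ is $\epsilon$-far from $\Prop_c$.

Suppose that a run of the tester rejects $G$ after $q\le c/18$ queries. Delete all edges that are not incident to a queried player. The lists of the queried players do not change, so the same run rejects the new game. But this game has at most $18q\le c$ non-isolated players and thus lies in $\Prop_c$, which contradicts one-sided error.
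\end{proof}

\subsection{Extension to Weighted Encodings and Unbounded Degree}

Consider a symmetric additively separable game without isolated players. Let $\omega(uv)$ be the absolute value that $u$ and $v$ assign to each other, and let $\mu(v)$ be the weighted degree of $v$. Up to a factor of two in $\epsilon$, our distance is the weight-aware distance of~\cite{FR}, and samples are the weight-proportional samples assumed there. For unweighted graphs of arbitrary degree, Definition~\ref{def:access} can be implemented with degree queries, neighbour queries and uniformly random edges.

The new difficulty is that $c$ limits the number of players, whereas a walk sees players in proportion to their mass. We handle this by grouping players of similar mass into ranks.

\begin{theorem}[Theorem~\ref{thm:two}, weighted version]\label{thm:weighted}
For arbitrary weights and masses, given the access of Definition~\ref{def:access}, there is a tester for $\Prop_c$ with two-sided error and query complexity $\sqrt c\cdot\poly(1/\epsilon)$.
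\end{theorem}
\begin{proof}
Let $\theta=\delta^2/1024$, $\alpha=\theta/\sqrt c$ and $r(x)=\lfloor\log_2\mu(x)\rfloor$. For a set $U$ of players of rank $\rho$, redefine the reach as
\[
m(U)=\sum_w\min\{1,\mu(w)/2^\rho\}\,h_U(w),
\]
and call $U$ small if $m(U)\le(1+\gamma)c$. Subsets of small sets are small. Small sets obey Condition~\ref{c:size}, because players of rank at least $\rho$ have coefficient $1$. If $U$ lies in a friend component $C$, we still have $m(U)\le|C|$.

The reach no longer bounds the capacity, so we also consider
\[
Q=\alpha\,\Ex\Big[\sum_{x\in T}\esc_{T^{r(x)}}(x)\Big]
=\sum_{x\in N}\frac{\mu(x)}M\,\Ex\Big[\esc_{T_x^{r(x)}}(x)\big/L_x\Big],
\]
where the equality is Lemma~\ref{lem:split}(a). We claim that $Q\le4\theta$ if $G\in\Prop_c$. To see this, use the first expression and condition on the friend component $C$ in which the walk starts.
\begin{itemize}
\item By Lemma~\ref{lem:cap}(a), the players of rank $\rho$ contribute at most $\alpha\capa(T^\rho)/2^\rho\le\alpha^2\mu(C)/2^\rho$. Summed over all ranks with $2^\rho\ge\theta\mu(C)/c$, this is at most $2\alpha^2c/\theta=2\theta$.
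\item Each remaining player of $C$ has mass less than $2\theta\mu(C)/c$, so together they have mass at most $2\theta\mu(C)$. The walk starts in the stationary distribution on $C$ and hence visits them at most $2\theta/\alpha$ times in expectation. They contribute at most $2\theta$.
\end{itemize}
This proves the claim. We now run Algorithm~\ref{alg} with the new value of $\alpha$ and two changes.

First, we estimate $Q$ beforehand. Sample $x$, generate $T_x$ and $L_x$, and run a third walk from $x$. Record $1/L_x$ if it escapes from $T_x^{r(x)}$, and $0$ otherwise. This value lies in $[0,1]$ and has mean $Q$. We reject if the average of $\lceil3/\theta\rceil$ independent values exceeds $8\theta$. By the Chernoff bounds, this happens with probability at most $\exp(-4)$ if $Q\le4\theta$, and with probability at least $1-\exp(-6)$ if $Q>16\theta$.

Second, each round uses $U=T_x^\rho$ with $\rho=r(x)$. In the definitions of $R$ and $\tau$, we replace $|U|$ by $\mu(U)/2^\rho$. A trial chooses $y\in U$ with probability $\mu(y)/\mu(U)$, and an escape that ends at $w$ adds $\min\{1,2^\rho/\mu(w)\}$ to $Z$. By Lemma~\ref{lem:cap}(a), a trial adds $\alpha2^\rho m(U)/\mu(U)$ in expectation. So again $\Ex[Z]=\tau m(U)/c$, and~\eqref{eq:chernoff} remains valid.

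A game in $\Prop_c$ is therefore rejected with probability at most $\exp(-4)+1/20$. Conversely, a game is rejected with probability at least $19/20$, unless $Q\le16\theta$ and a round rejects with probability less than $\gamma/8$. In that case, let $N_0$ consist of the players $x$ for which $T_x^{r(x)}$ is small with probability at least $3/4$. As in the proof of Theorem~\ref{thm:two}, Condition~\ref{c:mass} holds and the exposed edges have weight at most $\gamma M$. Put $\nu_\rho=2^\rho$. Since $\mu(x)<2\nu_{r(x)}$, the left-hand side of~\eqref{eq:budget} is at most $2Q\le32\theta=\delta^2/32$. By Lemmas~\ref{lem:traces} and~\ref{lem:repair}, the game is $\epsilon$-close to $\Prop_c$.

Finally, $R\le2B|U|/(\alpha c)+1$ and $\Ex|U|\le2/\alpha$, so $\Ex[R]=O(B/\theta^2)$. Including the mass queries for all visited players, the expected number of queries is $O(sB/(\theta^2\alpha))=O(sB\theta^{-3}\sqrt c)$.
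\end{proof}

\section{Open Questions}

The most immediate question concerns the dependence on $\epsilon$. Is there a tester with $O(\sqrt c/\epsilon)$ queries? For one-sided error, one may also ask how the complexity drops from $\Theta(n)$ to $\Theta(\sqrt n)$ as $c$ grows from $(1-K\epsilon)n$ to $(1-\epsilon/2)n$.

Our walks are long, so a small fraction of misplaced friend edges can already cause rejection. It would be interesting to know how much tolerance is possible with about $\sqrt c$ queries. Moreover, the coalition structure of Lemma~\ref{lem:repair} exists only in the analysis. We do not know whether a local computation algorithm can provide access to such a structure at the same cost per player.

\end{document}
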